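# Embedding with a prescribed Lipschitz function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the function used in a Lipschitz embedding of a binary class can be chosen independently of the class. Our main result is that in $\ell_p$, $1<p<\infty$, a function which embeds every class that has an $L$-Lipschitz embedding must have a Lipschitz constant exponential in $L$. The margin function attains this order, and below it exponentially many functions are needed. A weaker form of the result holds in every infinite dimensional Banach space of nontrivial type, and in no other infinite dimensional space. For partial classes in a Hilbert space we determine when one function can replace another, by proving a set-valued version of Schoenberg's theorem.

**Keywords:** embedding with a Lipschitz function, margin, Ramsey theory, $K$-convexity, Schoenberg's theorem.

## 1 Introduction

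We study the role of the function in Mendelson's notion of embedding with a Lipschitz function [14]. A *class* is a set $F=\{f_1,\dots,f_N\}\subset\{-1,1\}^n$, identified with the matrix $(f_i(j))$.

**Definition 1.1** *A class $F$ embeds in a normed space $X$ with a function $\phi:\mathbb R\to\mathbb R$ if there are $x_1,\dots,x_n\in B_X$ and $x_1^*,\dots,x_N^*\in B_{X^*}$ such that $\phi(x_i^*(x_j))=f_i(j)$ for all $i,j$. The infimum of $\|\phi\|_{\rm lip}$ over all such $\phi$ is denoted by $L(F,X)$.*

The usual choice is the margin function $\phi_\gamma(t)=\max\{-1,\min\{1,t/\gamma\}\}$, and [14] ends by asking whether this choice is always the best one. A simple example shows that it is not. The parities on $\{0,1\}^k$ embed in $\ell_2$ with $\cos(\pi kt)$, while their margin is $2^{-k/2}$ [10].

This example may only mean that the margin function is the wrong candidate. A periodic or a random function might imitate every other one, since the vectors may be chosen anew, in any dimension.

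**Question 1** *Is there, for every $L$, one function with a Lipschitz constant not much larger than $L$ that embeds all the classes with $L(F,X)<L$? If not, how many functions are needed?*

**Definition 1.2** *Let $\kappa_X(L,M)$ be the smallest cardinality of a family $\Psi$ of functions with Lipschitz constants at most $M$, such that every class with $L(F,X)<L$ embeds in $X$ with some $\psi\in\Psi$.*

Our main result (Theorem 4.1) answers Question 1 in $\ell_p$ for $1<p<\infty$. For large $L$,
$$\log\kappa_{\ell_p}(L,M)\sim_p L\quad\text{if }2L\le M\le e^{c_pL},\qquad\qquad \kappa_{\ell_p}(L,M)=1\quad\text{if }M\ge e^{CL}.$$
In the second range the margin function suffices. Thus the margin function is exponentially far from optimal, but no function fixed in advance is better, except for the constant in the exponent.

For a general infinite dimensional Banach space we obtain a dichotomy (Theorem 4.2). Either every class embeds with a margin arbitrarily close to $1$, or $e^{cL}$ functions are needed even when $M=e^{c\sqrt L}$. If classes may have undefined entries, we find the sharp range $M\le e^{cL}$ in all spaces of the second kind. For such classes in a Hilbert space we also show, under a mild regularity assumption on $\phi$, that $\psi$ can replace $\phi$ only if it does so through a power series (Theorem 3.3).

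Earlier lower bounds use counting or convexity, and neither applies here directly. The counting arguments of [4, 12, 14] show that most classes are hard to embed. They cannot tell two functions apart, because a function carries only $O(L)$ bits, far fewer than the vectors do. The bounds of Razborov [17] and of Daniely, Linial and Shalev-Shwartz [7] average over a symmetry group. This destroys an embedding with $\psi$ when the sets $\{\psi=\pm1\}$ are not convex. The same difficulty arises for polynomials modulo one in the work of Bhrushundi, Hosseini, Lovett and Rao [5], whose lower bounds assume symmetry. The recent article [2] treats a different universality question, about the space rather than the function. We know of no earlier work on Question 1.

The article is organized as follows. Section 2 contains notation and background. In Section 3 we prove the upper bounds and characterize when one function replaces another. Section 4 contains the lower bounds. There, Ramsey's theorem takes the place of averaging, and Pisier's $K$-convexity theorem reduces the problem to counting polynomials in one variable.

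## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change from line to line; $c_p$, $c_X$ and $\sim_p$ indicate dependence on a parameter. For type and the theorems of Dvoretzky and Maurey–Pisier, see [15].

A *partial class* [1] is a finite matrix with entries in $\{-1,1,*\}$. Definition 1.1 extends to partial classes, with no requirement at the entries $*$. Let $\kappa_X^*(L,M)\ge\kappa_X(L,M)$ be the analog of $\kappa_X$ for partial classes.

A real matrix is *realized* in $X$ if it equals $(x_i^*(x_j))$ with $x_j\in B_X$ and $x_i^*\in B_{X^*}$. We use the following facts repeatedly.

- If $W_+,W_-\subset\mathbb R$ are at distance at least $\delta$, some $2/\delta$-Lipschitz function into $[-1,1]$ equals $\pm1$ on $W_\pm$.
- If $X$ is infinite dimensional, then by Dvoretzky's theorem every partial class $H$ satisfies
$$L(H,X)\le 2L(H,\ell_2).\tag{2.1}$$
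- If $d$ is the Hamming distance on $[Q]^m$ and $0\le\rho\le1$, then $(\rho^{d(x,y)})$ is realized in $\ell_2$, by the unit vectors $\bigotimes_i(\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_{x_i})$.

**Lemma 2.1** *For $1<p<\infty$, the set of $N\times n$ matrices realized in $\ell_p$ is compact.*

**Proof.** Let $p'$ be the conjugate exponent. As $x_j$ and $x_i^*$ range over $\ell_p$ and $\ell_{p'}$, the triples $\big((x_i^*(x_j)),(\|x_j\|^p),(\|x_i^*\|^{p'})\big)$ range over the convex cone generated by the triples $\big((a_ib_j),(|b_j|^p),(|a_i|^{p'})\big)$ with $\sum|b_j|^p+\sum|a_i|^{p'}=1$. This cone has a compact base, so it is closed. ■

Give $[q]^k$ the uniform measure and let $E_i$ be averaging over the $i$-th coordinate. On $L_2([q]^k;X)$ define
$$\Pi_S=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i,\qquad \Pi^{(j)}=\sum_{|S|=j}\Pi_S,\qquad T_z=\sum_jz^j\Pi^{(j)}.$$
For $0\le z\le1$, the operator $T_z$ keeps each coordinate with probability $z$ and resamples it otherwise.

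**Theorem 2.2** [16] *If $X$ has nontrivial type, there is $B_0\ge 1$ such that for $q=2$ and all $j,k$, $\|\Pi^{(j)}\|\le B_0^j$.*

We need the known fact that such a bound holds uniformly in $q$, and include a proof.

**Lemma 2.3** *If $X$ has nontrivial type, there is $B$ such that $\|\Pi^{(j)}\|\le B^j$ for all $j,k,q$.*

**Proof.** Complexify $X$, and let $U_\rho$ denote $T_\rho$ for $q=2$. By Theorem 2.2, $\|U_\rho\|\le2$ for complex $|\rho|\le1/(2B_0)$.

For $a^+,a^-\in[q]^k$ and $\varepsilon\in\{\pm\}^k$, put $a^\varepsilon=(a_i^{\varepsilon_i})_i$ and $Jf(a^+,a^-,\varepsilon)=f(a^\varepsilon)$. Let $J'$ be the conditional expectation given $a^\varepsilon$. Both operators are contractions. If $U_\rho$ acts on $\varepsilon$, then $J'U_\rho J=T_{(1+\rho)/2}$: this is clear for $0\le\rho\le 1$, and both sides are polynomials in $\rho$. Hence $\|T_z\|\le2$ for $|z-1/2|\le1/(4B_0)$.

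Take an integer $r\ge2\pi B_0$. Every $w$ with $|w|=2^{-r}$ is the $r$-th power of such a $z$, so $\|T_w\|\le2^r$. By Cauchy's formula, $\|\Pi^{(j)}\|\le2^{r(j+1)}\le4^{rj}$ for $j\geq1$. Also $\|\Pi^{(0)}\|=1$. ■

## 3 Replacing one function by another

Let $\mathcal A$ be the set of functions $g(t)=\sum_{m\ge0}a_mt^m$ on $[-1,1]$ with $\sum|a_m|\le1$. The first part of the next lemma is the familiar kernel trick. Its combination with polynomial approximation in Corollary 3.2 follows [19].

**Lemma 3.1** *Let $(t_{ij})$ be realized in $X$.*

1. *If $X=\ell_p$, $1<p<\infty$, and $g\in\mathcal A$, then $(g(t_{ij}))$ is realized in $X$.*
2. *If $X$ is infinite dimensional and $|\alpha|+|\beta|\le1$, then $((\alpha t_{ij}+\beta)/6)$ is realized in $X$.*

**Proof.** For the first part use $\bigoplus_m|a_m|^{1/p}x_j^{\otimes m}$ and $\bigoplus_m{\rm sign}(a_m)|a_m|^{1/p'}(x_i^*)^{\otimes m}$.

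For the second, choose a norm one functional $z^*$ that vanishes on all the $x_j$, and $z\in B_X$ with $z^*(z)=1/2$. Use the points $(x_j+z)/2$ and the functionals $\frac13\big(\alpha x_i^*+2(\beta-\alpha x_i^*(z))z^*\big)$. ■

**Corollary 3.2** *If $X$ is infinite dimensional and $L\ge1$, then $\kappa_X^*(L,2L)\le e^{CL}$ and $\kappa_X^*(L,e^{CL})=1$. In $\ell_p$, $1<p<\infty$, the latter is achieved by a margin function.*

**Proof.** Let $\|\phi\|_{\rm lip}<L$. We may assume that $|\phi|\le1$. Cover $[-1,1]$ by $\lceil4L\rceil$ intervals of length at most $1/(2L)$. The union of the intervals that meet $\{\phi=1\}$ is at distance at least $1/L$ from the union of those that meet $\{\phi=-1\}$. So $\phi$ can be replaced by one of $r\le3^{\lceil4L\rceil}$ fixed $2L$-Lipschitz functions $\psi_1,\dots,\psi_r$ with values in $[-1,1]$.

There is a $48rL$-Lipschitz function $\psi$ with $\psi((t+3l)/(24r))=\psi_l(t)$ for all $|t|\le1$ and $l\le r$. By Lemma 3.1(2), it replaces every $\psi_l$.

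Finally, by Jackson's theorem there is a polynomial $P$ of degree $D\le CL$ with $|P-\phi|\le1/2$ on $[-1,1]$. Its Chebyshev coefficients are at most $3$ in absolute value. The coefficients of the $m$-th Chebyshev polynomial have absolute sum at most $3^m$, so $3^{-D-2}P\in\mathcal A$. Lemma 3.1(1) now gives an embedding with $\phi_\gamma$, where $\gamma=3^{-D-2}/2$. ■

The next theorem shows that in a Hilbert space, the kernel trick is the only way of changing the function for all partial classes at once.

**Theorem 3.3** *Let $\phi,\psi$ be continuous, and assume that each set $W_\pm=\{t\in[-1,1]:\phi(t)=\pm1\}$ is the closure of its interior. The following are equivalent.*

1. *Every partial class that embeds in $\ell_2$ with $\phi$ also embeds in $\ell_2$ with $\psi$.*
2. *There is $g\in\mathcal A$ such that $\psi\circ g=\phi$ on $W_+\cup W_-$.*

It follows from a selection theorem.

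**Theorem 3.4** *Let $\Gamma\subset[-1,1]^2$ be closed. Assume that for every finite set $\Omega$ of unit vectors in $\ell_2$ there are $u,v:\Omega\to B_{\ell_2}$ with*
$$\big(\langle x,y\rangle,\langle u(x),v(y)\rangle\big)\in\Gamma\qquad\text{for all }x,y\in\Omega.$$
*Then $\Gamma$ contains the graph of some $g\in\mathcal A$.*

When $\Gamma$ is a graph, this is a form of Schoenberg's theorem [18]. When its vertical sections are convex, one can average over the orthogonal group. For arbitrary sections we use a Ramsey argument, with spread vectors in the manner of [13].

Let $\Sigma_Q=[Q]\times\{-1,1\}$. The *pattern* of an ordered pair $((a,\sigma),(b,\tau))$ is the symbol $<$ if $a<b$, the symbol $>$ if $a>b$, and $(\sigma,\tau)$ if $a=b$.

**Lemma 3.5** *For all $Q,r$ and $\varepsilon>0$ there is a finite set $\Omega$ of unit vectors with the following property. For every $r$-coloring of $\Omega^2$ there is $\omega:\Sigma_Q\to\Omega$ such that the color of $(\omega(a,\sigma),\omega(b,\tau))$ depends only on the pattern, and*
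$$\big|\langle\omega(a,\sigma),\omega(b,\tau)\rangle-\sigma\tau\mathbf 1_{a=b}\big|\le\varepsilon .$$

**Proof.** For every $r'$ there is a finite set of unit vectors, every $r'$-coloring of which has two vectors of the same color with inner product at most $-1+\varepsilon$. Indeed, fix $l\geq 1/\varepsilon$ and take the vectors $l^{-1/2}\sum_{j\le l}(-1)^je_{n_j}$, where $n_1<\dots<n_l$ lie in a long interval. Ramsey's theorem gives $l+1$ indices all of whose $l$-subsets have the same color. Use the first $l$ and the last $l$.

Let $Q'$ be large. Choose such sets $\Omega_1,\dots,\Omega_{Q'}$ successively in orthogonal subspaces, using $r'=r^{4Q'+2\sum_{b<a}|\Omega_b|}$ for $\Omega_a$. Let $\Omega$ be their union.

Given a coloring, for $a=Q',\dots,1$ pick two almost antipodal points $\omega(a,\pm1)\in\Omega_a$ that receive the same colors, in both orders, when paired with any point of $\bigcup_{b<a}\Omega_b$ or with any $\omega(b,\pm1)$, $b>a$. For $a\ne b$ the color of $(\omega(a,\sigma),\omega(b,\tau))$ is then independent of $\sigma,\tau$. Ramsey's theorem for pairs and the pigeonhole principle give $Q$ indices as required. ■

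**Proof (of Theorem 3.4).** *Step 1: a canonical kernel.* Fix $k,Q,\varepsilon$. Take sets $\Omega^1,\dots,\Omega^k$ from Lemma 3.5 in orthogonal subspaces, with rapidly increasing numbers of colors. Apply the hypothesis to the vectors $k^{-1/2}(\omega_1+\dots+\omega_k)$, $\omega_i\in\Omega^i$. Partition $[-1,1]$ into intervals of length at most $\varepsilon$, and color a pair by the interval that contains $\langle u(x),v(y)\rangle$.

Apply the lemma to the coordinates $i=k,\dots,1$ in turn. A pair in $\Omega^i$ is colored by the table of its colors, over all pairs in $\Omega^j$ for $j<i$ and all pairs of selected points for $j>i$. The number of tables is bounded in terms of $k,Q,\varepsilon,\Omega^1,\dots,\Omega^{i-1}$, so the sets can indeed be chosen in advance. In the end, the color depends only on the $k$ patterns.

Let $Q\to\infty$ and $\varepsilon\to0$, and take a subsequential limit of Gram matrices. We obtain $u(a,\sigma),v(b,\tau)\in B_{\ell_2}$, for $a,b\in\mathbb N^k$ and $\sigma,\tau\in\{-1,1\}^k$, whose inner products depend only on the patterns.

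The patterns $<$ and $>$ give the same value. To see this, fix everything except $a_i$ and $b_i$. Both values equal the inner product of a weak cluster point of $u$ as $a_i\to\infty$ with a weak cluster point of $v$ as $b_i\to\infty$. Hence
$$\langle u(a,\sigma),v(b,\tau)\rangle=Z(T,\sigma,\tau),\qquad T=\{i:a_i=b_i\},$$
where $Z$ does not depend on the signs outside $T$. Since $\Gamma$ is closed,
$$\Big(\frac1k\sum_{i\in T}\sigma_i\tau_i,\ Z(T,\sigma,\tau)\Big)\in\Gamma.\tag{3.1}$$

*Step 2: an expansion.* By Möbius inversion, $Z(T,\sigma,\tau)=\sum_{S\subset T}\lambda_S(\sigma,\tau)$, where $\lambda_S$ depends only on the signs in $S$. Fix $\sigma,\tau$ and regard $u,v$ as functions on $[Q]^k$. The sum $\sum_{S\subset T}\mathbb E\langle\Pi_Su,\Pi_Sv\rangle$ is the mean of $\langle u(a),v(b)\rangle$ when $a,b$ agree on $T$ and are independent elsewhere. It therefore tends to $Z(T,\sigma,\tau)$ as $Q\to\infty$. Thus $\mathbb E\langle\Pi_Su,\Pi_Sv\rangle\to\lambda_S$, and by Cauchy–Schwarz,
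$$\sum_S|\lambda_S(\sigma,\tau)|\le1.\tag{3.2}$$

*Step 3: concentration.* Fix $0<\eta<1$ and $j$ with $(1-\eta)^j\le\eta$. Put $w_S=\max|\lambda_S|$. Averaging (3.2) over the signs gives $\sum_{|S|\le j}w_S\le4^j$. Hence the set
$$J=\Big\{i:\sum_{S\ni i,\ |S|\le j}w_S>k^{-1/2}\Big\}$$
has at most $j4^j\sqrt k$ elements.

Let $T\subset[k]\setminus J$ contain each element independently with probability $1-\eta$. Independently, let $(\sigma_i,\tau_i)$ be independent pairs of symmetric signs with $\mathbb E\sigma_i\tau_i=t$. Put $g(t)=\mathbb EZ$. For a fixed $T$, choose $a,b$ that agree exactly on $T$. Expanding in Walsh functions of the signs, the conditional mean of $Z$ is $\sum_At^{|A|}\langle\hat u_a(A),\hat v_b(A)\rangle$. By Cauchy–Schwarz and Parseval it belongs to $\mathcal A$, and so $g\in\mathcal A$.

Write $Z=\sum_S\lambda_S\mathbf 1_{S\subset T}$. By (3.2), the terms with $|S|>j$ have total $L_1$ norm at most $\eta$. The remaining terms vanish if $S$ meets $J$, and are independent for disjoint sets. The variance of their sum is therefore at most
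$$\sum_{i\notin J}\Big(\sum_{S\ni i,\ |S|\le j}w_S\Big)^2\le j4^jk^{-1/2}.$$
As $k\to\infty$, uniformly in $t$, we get $\mathbb E|Z-g(t)|\le2\eta+o(1)$ and $\mathbb E|k^{-1}\sum_{i\in T}\sigma_i\tau_i-t|\le\eta+o(1)$. By (3.1), for large $k$ the graph of $g$ lies within $4\eta$ of $\Gamma$.

Let $\eta\to0$ and pass to a subsequence along which the coefficients converge. The limit belongs to $\mathcal A$ and the convergence is pointwise on $(-1,1)$. By continuity, its whole graph lies in $\Gamma$. ■

**Proof (of Theorem 3.3).** Lemma 3.1 shows that (2) implies (1). For the converse, let
$$\Gamma=\{(t,s)\in[-1,1]^2:\ \psi(s)=\phi(t)\ \text{ or }\ t\notin{\rm int}\,W_+\cup{\rm int}\,W_-\}.$$
This set is closed. It satisfies the hypothesis of Theorem 3.4, by (1) applied to the partial class whose entry is $\phi(\langle x,y\rangle)$ whenever this number is $\pm1$. Thus $\psi\circ g=\phi$ on the interiors of $W_\pm$, and by continuity on $W_\pm$. ■

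## 4 The number of functions needed

We now state the main results.

**Theorem 4.1** *For every $1<p<\infty$ there are $c_p>0$ and $L_p$ such that the following holds for $L\ge L_p$.*

1. *If $2L\le M\le e^{c_pL}$, then $e^{c_pL}\le\kappa_{\ell_p}(L,M)\le e^{CL}$.*
2. *If $M\ge e^{CL}$, then $\kappa_{\ell_p}(L,M)=1$, and a margin function can be used.*

**Theorem 4.2** *Let $X$ be an infinite dimensional Banach space. If $X$ has trivial type, then $\kappa_X^*(L,M)=1$ for all $L,M>1$. Otherwise, there is $c_X>0$ such that for all large $L$,*
$$\kappa_X\big(L,e^{c_X\sqrt L}\big)\ge e^{c_XL}\qquad\text{and}\qquad\kappa_X^*\big(L,e^{c_XL}\big)\ge e^{c_XL}.$$

By Corollary 3.2, both exponents in the last inequality are of the right order. The case of trivial type was observed in [14]: the space contains almost isometric copies of $\ell_1^n$, so every class embeds with $\phi_\gamma$ for every $\gamma<1$.

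We first prove the bound with $\sqrt L$, which is the simplest. We then replace $\sqrt L$ by $L$ for partial classes, and finally remove the undefined entries in $\ell_p$.

### 4.1 Radial classes

In this subsection and the next, $X$ has nontrivial type, $B$ is the constant of Lemma 2.3, and $q\ge4B+1$ is a fixed integer.

Let $H_\phi(K,m,Q)$ be the partial class with rows and columns indexed by $[Q]^m$, whose $(x,y)$ entry is $\phi(e^{-d(x,y)/K})$ if this number is $\pm1$, and $*$ otherwise. It embeds in $\ell_2$ with $\phi$. We say that $\psi$ *serves* $(\phi,K)$ if $H_\phi(K,m,Q)$ embeds in $X$ with $\psi$ for all $m$ and $Q$.

For $k$ divisible by $2q$ and integers $0\le j\le k$ and $0\le s\le k/(2q)$, put
$$w_{j,k}(s)=(2q)^j\binom sj\Big/\binom kj\ \in[0,1].$$

**Lemma 4.3** *If a continuous function $\psi$ serves $(\phi,qk)$, there are numbers $\gamma_j$ with $|\gamma_j|\le2^{1-j}$ such that*
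$$\psi\Big(\sum_{j=0}^k\gamma_jw_{j,k}(s)\Big)=\phi\big(e^{s/(qk)-1}\big)$$
*for every integer $0\le s\le k/(2q)$ at which the right hand side is $\pm1$.*

The first step of the proof resembles the use of Ramsey's theorem in [9]. The second extends to $X$ a Hilbert space estimate of the kind proved in [17].

**Proof.** *Step 1.* Put $K=qk$ and fix $\varepsilon>0$. Take $m$ large, then $Q$ large, and embed $H_\phi(K,m,Q)$ with $\psi$ using $u(x)\in B_{X^*}$ and $v(y)\in B_X$. Partition $[-1,1]$ into intervals of length at most $\varepsilon$, and color $(x,y)$ by the interval that contains $u(x)(v(y))$.

Consider only pairs with $x_1\le y_1<x_2\le y_2<\dots<x_m\le y_m$. Such a pair is determined by $D=\{i:x_i<y_i\}$ and by the set of its $m+|D|$ entries. Applying Ramsey's theorem once for each $D$, we find $n_1<\dots<n_{3m}$ such that the color of a pair with entries among these numbers depends only on $D$. By Ramsey's theorem again, there is $I\subset[m]$ with $|I|=K$ such that for $D\subset I$ the color depends only on $|D|$.

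For $S,T\subset I$ define
$$x(S)_i=\begin{cases}n_{3i-2}&i\in I\setminus S,\\ n_{3i-1}&\text{otherwise,}\end{cases}\qquad y(T)_i=\begin{cases}n_{3i}&i\in I\setminus T,\\ n_{3i-1}&\text{otherwise.}\end{cases}$$
For this pair, $D=I\setminus(S\cap T)$. Let $g_\varepsilon(s)$ be the value of $u(x(S))(v(y(T)))$ for one pair with $|S\cap T|=s$. Every other such pair has a value within $\varepsilon$ of $g_\varepsilon(s)$. Also, $\psi(g_\varepsilon(s))=\phi(e^{s/K-1})$ whenever the latter is $\pm1$. Along a sequence $\varepsilon\to0$, the functions $g_\varepsilon$ converge to a function $g$ that satisfies the same identity.

*Step 2.* Identify $I$ with $[k]\times[q]$, and each $a\in[q]^k$ with its graph $\{(i,a_i)\}\subset I$. Put $U(a)=u(x(a))$ and $V(a)=v(y(a))$. By Lemma 2.3, $\mathbb E\langle U,T_zV\rangle$ is a polynomial in $z$ whose $j$-th coefficient is at most $B^j$ in absolute value. For $0\le z\le1$ it is within $\varepsilon$ of $\mathbb Eg_\varepsilon(Y_\theta)$, where $Y_\theta$ is binomial with parameters $k$ and $\theta=z+(1-z)/q$. Passing to the limit gives an identity of polynomials,
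$$P(\theta):=\mathbb Eg(Y_\theta)=\sum_{j=0}^kb_j\Big(\frac{q\theta-1}{q-1}\Big)^j,\qquad|b_j|\le B^j.$$
For complex $|\theta|\le1/q$, the fraction has modulus at most $1/(2B)$, so $|P(\theta)|\le2$. The coefficient $c_j$ of $\theta^j$ in $P$ therefore satisfies $|c_j|\le2q^j$.

By Newton's formula, $g(s)=\sum_{j\le k}\Delta^jg(0)\binom sj$ for $0\le s\le k$. Since $\mathbb E\binom{Y_\theta}j=\binom kj\theta^j$, we have $c_j=\binom kj\Delta^jg(0)$. Take $\gamma_j=c_j(2q)^{-j}$. ■

**Proof (of the first inequality in Theorem 4.2).** Let $k=2qr$ and $K=qk$. For $\sigma\in\{-1,1\}^r$, choose $\phi_\sigma$ such that $\phi_\sigma(e^{s/K-1})$ equals $\sigma_s$ for $s\in[r]$ and equals $1$ for all other integers $s\le K$. This is possible with $\|\phi_\sigma\|_{\rm lip}\le2eK$. The classes $H_{\phi_\sigma}(K,m,Q)$ have no undefined entries, and by (2.1) their embedding constants in $X$ are at most $Cq^2r$.

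Let $\|\psi\|_{\rm lip}\le M$, where $M\ge2$, and put $j_0=\lceil\log_2M\rceil+3$. Partition $[-2,2]$ into intervals of length at most $1/(M(j_0+1))$. If $\psi$ serves $(\phi_\sigma,K)$, record the intervals that contain the numbers $\gamma_0,\dots,\gamma_{j_0}$ of Lemma 4.3. Two sums with the same record differ by at most $1/M+2^{2-j_0}<2/M$ at every $s\in[r]$. Hence the record determines $\sigma$, and $\psi$ serves at most $\exp(C\log^2M)$ of the pairs $(\phi_\sigma,K)$. (A similar count appears in [5].)

If $\Psi$ is a family of such functions and $|\Psi|\exp(C\log^2M)<2^r$, then some $(\phi_\sigma,K)$ is served by no member of $\Psi$. Increasing $m$ or $Q$ enlarges the matrix $H_{\phi_\sigma}(K,m,Q)$, so for large $m,Q$ it embeds with no member of $\Psi$. Take $r=\lfloor cL/q^2\rfloor$. ■

### 4.2 Partial classes

The term $\log^2M$ arose because $\log M$ coefficients were each recorded with $\log M$ bits. We now require a polynomial to map whole intervals into level sets of $\psi$, and show that most of these bits become useless. We begin with a growth estimate.

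**Lemma 4.4** *There is an absolute constant $C_0$ with the following property. If $P\neq0$ is a real polynomial of degree at most $\Lambda$, then every $t\in[0,\Lambda]$ outside a set of measure at most $\Lambda/20$ satisfies*
$$|P(z)|\le e^{C_0|z-t|}|P(t)|\qquad\text{for all }z\in\mathbb C\text{ with }|z-t|\le\Lambda.\tag{4.1}$$

**Proof.** Assume that $P$ is not constant. Obtain $\tilde P$ from $P$ by conjugating the roots in the upper half plane. Then $|\tilde P|=|P|$ on $\mathbb R$, $|P|\le|\tilde P|$ in the upper half plane, and $|\tilde P(x+iy)|$ increases with $y\ge0$.

The function $f=\tilde P'/\tilde P$ has negative imaginary part in the upper half plane. Thus $w={\rm Re}\sqrt{if}$ is positive and harmonic there, $|f|\le2w^2$, and $w(i\Lambda)\le|f(i\Lambda)|^{1/2}\le1$. Let $w^*(t)$ be the supremum of $w$ over the cone $\{x+iy:|x-t|\le y,\ 0<y\le\Lambda\}$. Then
$$|\{t\in[0,\Lambda]:w^*(t)>\mu\}|\le C\Lambda w(i\Lambda)/\mu .$$
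Indeed, in the Herglotz representation of $w$, the measure on $[-3\Lambda,3\Lambda]$ has mass at most $C\Lambda w(i\Lambda)$, and the weak type inequality for the nontangential maximal function applies to it [11, Chapter I]. The rest of the representation contributes at most $Cw(i\Lambda)$ on these cones.

Take $\mu=20C$ and let $w^*(t)\le\mu$. Then $|f|\le2\mu^2$ on the cone at $t$. For $z=x+iy$ with $y\ge0$ and $r=|z-t|\le\Lambda$, integrate $f$ along the segment from $t$ to $x+ir$. This gives
$$|P(z)|\le|\tilde P(x+ir)|\le e^{2\sqrt2\mu^2r}|P(t)|.$$
The lower half plane follows by symmetry. ■

Let $R$ be a positive multiple of $8$, put $\Lambda=2R+1$, and let $b\ge 2$ be an integer. For $\beta=(\beta_0,\dots,\beta_{R-1})\in\{0,\dots,b-1\}^R$, remove from $[0,\Lambda]$ the gaps
$$\Big(2i+1+\frac{\beta_i}b,\ 2i+1+\frac{\beta_i+1}b\Big),\qquad0\le i<R.$$
What remains are closed intervals $J_0,\dots,J_R$, with $J_i\supset I_i:=[2i,2i+1]$.

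We say that $\psi$ *fits* $\beta$ if there is a real polynomial $g$ of degree at most $R/8$, bounded by $4$ on $[0,\Lambda]$, such that $(-1)^i\psi(g(t))\ge1/2$ for all $i$ and all $t\in J_i$.

**Lemma 4.5** *There is an absolute constant $b$ such that, for every $R$, a function with $\|\psi\|_{\rm lip}\le2^R$ fits at most $2^{-R}b^R$ sequences $\beta$.*

**Proof.** Let $g$ witness that $\psi$ fits $\beta$, and put $P=g'$. We have $|g(2)-g(1)|\ge2^{-R}$. Together with Markov's inequality, this gives
$$2^{-R}\le\max_{[0,\Lambda]}|P|\le R.\tag{4.2}$$
Call $i<R$ *good* if $I_i$ contains a point $t_i$ that satisfies (4.1). At most $\Lambda/20\le R/8$ indices are not good.

Let $i$ be good. By (4.1) and Cauchy's estimate, $|P'|\le e^{2C_0}|P(t_i)|$ on $I_i$. So $|P|\ge|P(t_i)|/2$ on a subinterval of length $e^{-2C_0}/2$. Hence $g(I_i)$ has length at least $c_1|P(t_i)|$, where $c_1=e^{-2C_0}/4$. Put $n_i=\lfloor\log_2(c_1|P(t_i)|)\rfloor$ and choose
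$$y_i\in g(I_i)\cap2^{n_i}\mathbb Z .$$
The *code* of $g$ consists of the set of good indices and the pairs $(n_i,y_i)$.

We count the codes. There are at most $2^R$ choices for the set. By (4.1) and (4.2), $2^{-R}e^{-C_0\Lambda}\le|P(t_i)|\le R$, so the first pair has at most $e^{CR}$ possible values. If $i<i'$ are consecutive good indices, then (4.1), applied at $t_i$ and at $t_{i'}$, gives
$$|n_{i'}-n_i|\le C(i'-i),\qquad|y_{i'}-y_i|\le\int_{2i}^{2i'+1}|P|\le e^{C(i'-i)}2^{n_{i'}}.$$
Given $(n_i,y_i)$, the next pair thus has at most $e^{C(i'-i)}$ possible values. Altogether there are at most $e^{C_1R}$ codes, where $C_1$ does not depend on $b$.

Now fix a code. For good $i$, let $U_i$ be the component of $\{\psi\ne0\}$ that contains $y_i$. This open interval is determined by the code. It contains $g(J_i)$ and is disjoint from $g(J_{i+1})$, so
$$\beta_i=\big|\{1\le l<b:\ g(2i+1+l/b)\in U_i\}\big|.$$
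The good coordinates of $\beta$ are therefore determined by the membership of $g$ in at most $2bR$ fixed open half spaces, in a space of dimension at most $R/4$. Since $m\ge d$ half spaces in $\mathbb R^d$ produce at most $(em/d)^d$ membership patterns, there are at most $(8eb)^{R/4}$ possibilities.

The other coordinates of $\beta$ have at most $b^{R/8}$ values. The total is at most $e^{C_1R}(8eb)^{R/4}b^{R/8}$, which is at most $(b/2)^R$ if $b$ is a large enough absolute constant. ■

**Lemma 4.6** *Let $\Psi$ consist of fewer than $2^R$ functions with Lipschitz constants at most $2^{R/8-2}$. There is a partial class $H$ with $L(H,\ell_2)\le Cq^2R$ that embeds in $X$ with no member of $\Psi$.*

**Proof.** Fix $b$ as in Lemma 4.5. For each $\beta$, choose $\phi_\beta$ with
$$\phi_\beta\big(e^{t/(2q^2\Lambda)-1}\big)=(-1)^i\quad\text{for }t\in J_i,\qquad\|\phi_\beta\|_{\rm lip}\le4eq^2b\Lambda .$$
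Suppose that $\psi\in\Psi$ serves $(\phi_\beta,qk)$ for every $k$ divisible by $2q$. Apply Lemma 4.3, and let $k\to\infty$ along a subsequence on which each coefficient converges. Denote the limits by $\gamma_j$.

Given $t\in J_i$, choose integers $s_k$ such that $2q\Lambda s_k/k$ lies in $J_i$ and tends to $t$. Then $w_{j,k}(s_k)\to(t/\Lambda)^j$. By dominated convergence,
$$\psi\Big(\sum_{j\ge0}\gamma_j(t/\Lambda)^j\Big)=(-1)^i\qquad\text{for }t\in J_i.$$
Truncate the series at degree $R/8$. The resulting polynomial is bounded by $4$ on $[0,\Lambda]$, and the error is at most $2^{1-R/8}$. Hence $\psi$ fits $\beta$.

By Lemma 4.5, some $\beta$ is fitted by no member of $\Psi$. For each $\psi\in\Psi$ there is then a partial class that embeds in $\ell_2$ with $\phi_\beta$ but does not embed in $X$ with $\psi$. Let $H$ have these classes as diagonal blocks, with $*$ elsewhere. ■

The second inequality of Theorem 4.2 follows from Lemma 4.6 and (2.1), with $R=8\lfloor cL/q^2\rfloor$.

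### 4.3 Removing the undefined entries

One cannot in general fill in the undefined entries: there are partial classes of constant margin that have no completion of constant margin [6]. Instead, we spread many copies of the rows and columns over the points and lines of a grid. The construction is related to the distance compositions of [8], and its analysis uses the cylinder estimate of [3].

**Theorem 4.7** *Let $1<p<\infty$, let $\Psi$ be a finite family of continuous functions, and let $H$ be a partial class that embeds in $\ell_p$ with no member of $\Psi$. Then there is a class $F$, without undefined entries, that embeds in $\ell_p$ with no member of $\Psi$ and satisfies*
$$L(F,\ell_2)\le10\max\{L(H,\ell_2),4\}.$$

**Proof.** Transposition exchanges $\ell_p$ and $\ell_{p'}$, so we may assume that $p\le2$. Let $H=(h_i(j))$ be an $N\times n$ matrix, and put $A_i=\{j:h_i(j)\ne*\}$. We may assume that $n\ge2$ and that every $A_i$ is nonempty.

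*Step 1: marking lines.* A *line in direction $j$* in $[Q]^n$ is obtained by fixing all the coordinates except the $j$-th. A function is *$j$-invariant* if it is constant on these lines. Mark some of the lines. Let $\xi_j(y)=1$ if the line through $y$ in direction $j$ is marked, and $\xi_j(y)=-1$ otherwise. Put $A(y)=\{j:\xi_j(y)=1\}$.

We claim that the marking can be chosen so that
$$\Big|\mathbb E_y\,\xi_j(y)\prod_{l\ne j}w_l(y)\Big|\le(n^2/Q)^{2^{1-n}}\tag{4.3}$$
for every $j$ and all complex $l$-invariant functions $w_l$ with $|w_l|\le1$.

Fix $y_j$ and apply Cauchy–Schwarz once in each of the other variables. The $2^{n-1}$-th power of the left hand side is then bounded by
$$\mathbb E_{y^0,y^1\in[Q]^{n-1}}\prod_{\omega\in\{0,1\}^{n-1}}\xi_j\big((y_l^{\omega_l})_{l\ne j}\big),$$
which is nonnegative and does not involve the $w_l$. If the lines are marked independently with probability $1/2$, the product has mean zero unless $y_l^0=y_l^1$ for some $l$. So the sum of these bounds over $j$ has mean at most $n^2/Q$, which proves the claim. Fix such a marking for every $Q$.

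*Step 2: the class.* The columns of $F_Q$ are the marked lines. Its rows are the pairs $(i,y)$ with $A(y)=A_i$. The entry of $(i,y)$ at a line $\ell$ in direction $j$ is $h_i(j)$ if $y\in\ell$, and $1$ otherwise. If $y\in\ell$ then $j\in A(y)=A_i$, so every entry is defined.

Suppose that $H$ embeds in $\ell_2$ with $\phi$, where $|\phi|\le1$, through the realized matrix $(t_{ij})$. Write a line as a word with a new symbol in its free coordinate. Then $d(y,\ell)=1$ if $y\in\ell$, and $d(y,\ell)\ge2$ otherwise. By taking tensor products, the matrix
$$2^{-d(y,\ell)}\cdot\frac{4+t_{ij}}5$$
is realized in $\ell_2$. Its entry is $(4+t_{ij})/10\in[0.3,0.5]$ if $y\in\ell$, and lies in $[0,0.25]$ otherwise. Use a function that equals $\phi(10t-4)$ on the first interval and $1$ on the second, and is affine in between. This gives the required bound on $L(F_Q,\ell_2)$.

*Step 3: decorrelation.* It remains to show that each $\psi\in\Psi$ embeds $F_Q$ in $\ell_p$ for only finitely many $Q$. Assume the contrary, and let $Q\to\infty$ along such values. Let $u_j(y)\in B_{\ell_p}$ be the vector assigned to the line through $y$ in direction $j$, or $0$ if that line is unmarked. The function $u_j$ is $j$-invariant.

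Fix $i$ and write $A=A_i$. Let $\mathcal N$ be the set of seminorms on $\mathbb R^A$ that are dominated by $\|\cdot\|_1$. It is compact under the uniform distance on the unit ball of $\|\cdot\|_1$. Define $\nu_y\in\mathcal N$ by
$$\nu_y(c)=\Big\|\sum_{j\in A}c_ju_j(y)\Big\|_p .$$
Let $\mathcal C$ be the set of $\nu\in\mathcal N$ for which some $s\in\mathbb R^A$ satisfies $\langle s,\cdot\rangle\le\nu$ and $\psi(s_j)=h_i(j)$ for all $j\in A$. This set is closed. If $A(y)=A$, the functional of the row $(i,y)$ shows that $\nu_y\in\mathcal C$.

We claim that for every continuous $\Phi$ on $\mathcal N$,
$$\mathbb E_y\,\Phi(\nu_y)\big(\mathbf 1_{A(y)=A}-\mathbf 1_{A(y)=[n]}\big)\longrightarrow0.\tag{4.4}$$
By the Stone–Weierstrass theorem, it suffices to consider finite products of functions $\nu\mapsto\exp(-\nu(c)^p)$. Since $p\le2$, $\exp(-\|x\|_p^p)$ is the characteristic function of a sequence of independent symmetric $p$-stable variables. So for these $\Phi$, the function $\Phi(\nu_y)$ is an average of products $\prod_{j\in A}w_j(y)$, where $w_j$ is $j$-invariant and $|w_j|=1$.

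The difference of the indicators equals
$$2^{-n}\prod_{j\in A}(1+\xi_j)\Big(\prod_{j\notin A}(1-\xi_j)-\prod_{j\notin A}(1+\xi_j)\Big).$$
Every monomial in its expansion contains some $\xi_j$ with $j\notin A$. Applying (4.3) with this $j$ proves (4.4).

*Step 4: an embedding of $H$.* By (4.3), each of the events $A(y)=A$ and $A(y)=[n]$ has probability tending to $2^{-n}$. In particular, $\mathcal C$ is nonempty. Taking $\Phi={\rm dist}(\cdot,\mathcal C)$ in (4.4) yields
$$\mathbb E\big[{\rm dist}(\nu_y,\mathcal C)\mid A(y)=[n]\big]\longrightarrow0.$$
This holds for each of the $N$ rows, and the conditioning event is the same for all of them. So there are points $y_Q$ at which all $N$ distances are at most some $\delta_Q\to0$.

Put $x_j=u_j(y_Q)$. For every $i$ there is $s^i\in\mathbb R^{A_i}$ with $\psi(s_j^i)=h_i(j)$ and
$$\langle s^i,c\rangle\le\Big\|\sum_{j\in A_i}c_jx_j\Big\|_p+\delta_Q\|c\|_1\qquad\text{for all }c\in\mathbb R^{A_i}.$$
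By the separation theorem, there is $x_i^*\in B_{\ell_{p'}}$ with $|x_i^*(x_j)-s_j^i|\le\delta_Q$ for all $j\in A_i$. By Lemma 2.1, a subsequence of the matrices $(x_i^*(x_j))$ converges to a matrix realized in $\ell_p$. Since $\psi$ is continuous, the limit is an embedding of $H$ with $\psi$, which is a contradiction. ■

**Proof (of Theorem 4.1).** The upper bounds are in Corollary 3.2. For the lower bound, apply Lemma 4.6 to $X=\ell_p$, then Theorem 4.7, and then (2.1). For any family of fewer than $2^R$ functions with Lipschitz constants at most $2^{R/8-2}$, we obtain a class $F$ with $L(F,\ell_p)\le Cq^2R$ that embeds in $\ell_p$ with none of them. Here $q$ depends only on $p$. Take $R=8\lfloor cL/q^2\rfloor$. ■

## 5 Concluding Remarks

One gap remains. In a general infinite dimensional space of nontrivial type, the best function that embeds all classes with $L(F,X)<L$ has a Lipschitz constant between $e^{c_X\sqrt L}$ and $e^{CL}$. We have closed this gap in $\ell_p$, and for partial classes in every such space. The passage from partial classes to classes relies on the positive definiteness of $\exp(-\|x\|^p)$ in $X$ or in $X^*$, and we do not know how to avoid it.

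**Question 2** *Is $\kappa_X(L,e^{c_XL})\ge e^{c_XL}$ for large $L$ in every infinite dimensional space of nontrivial type?*

Because of the use of Ramsey's theorem, the classes we construct are extremely large. It would be interesting to know how small a class can be if it has an $L$-Lipschitz embedding but defeats a given function whose Lipschitz constant is exponential in $L$.
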